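# Overlapping Sub-Models Recover Generic Connected Bounded-Degree Gaussian Graphical Models from O(p log p) Exact Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Overlapping decomposition replaces one large Gaussian graphical model by many small sub-models. We ask how much of the covariance matrix these sub-models must contain in order to determine the whole graph. We prove that a connected model with $p$ variables and maximum degree $d$ can be recovered exactly from an expected $O(dp\log p+d^2p)$ adaptively chosen exact covariances. The model is assumed to be rank-faithful, which holds for almost every choice of parameters on any graph. Earlier near-linear bounds of this kind required small treewidth. For fixed $d\ge3$ the order $p\log p$ is optimal, already for trees, whereas $O(p)$ covariances suffice on expanders. The algorithm adds random hub variables one at a time and locates neighborhoods through linear dependencies among covariances with the hubs. Its running time is $p^{d+O(1)}$. It tolerates errors in the covariances under a quantitative form of rank-faithfulness. Without faithfulness, a degree bound, or adaptivity, $\Omega(p^2)$ covariances are necessary.

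**Index Terms**—Gaussian graphical model, overlapping decomposition, covariance queries, structure learning, gammoid

## 1 Introduction

A Gaussian graphical model describes the dependence among $p$ variables by the nonzero entries of the inverse covariance matrix. Standard estimators such as the graphical lasso [2] start from all $p(p+1)/2$ covariances, although a model of bounded degree has only $O(p)$ parameters. In large traffic, neural or sensor systems, it may be impossible to record every pair of variables together or to store the resulting matrix.

Song, Han and Xie [1] proposed working with small overlapping sub-models, grown one node at a time and sharing a few important nodes. Their proposal leaves a basic question unanswered: *can a modest family of overlapping sub-models determine the graph of the whole system?* A Gaussian sub-model carries exactly the covariances among its own variables. We therefore measure a family by the number of covariance entries it contains.

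The difficulty is that a sub-model usually displays the wrong graph, because paths through omitted variables appear as edges. The established remedy is to cut the graph along small separators. In this way Lugosi, Truszkowski, Velona and Zwiernik [3] recover graphs of bounded degree and bounded treewidth from a near-linear number of covariances. Large grids and expanders have no balanced separators of bounded size, so that guarantee does not extend to them.

We show that no assumption on separators is needed. The nodes in the overlap need not separate anything: they can serve as probes. If $S$ is a set of *hub* variables and $v\notin S$, then the covariances with $S$ of $v$ and of its neighbors satisfy a short linear relation. A few hub columns thus confine each neighborhood to a region of low rank. We recover the graph by adding hubs to these regions until every neighborhood is identified.

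Our contributions are as follows. Items 1–3 concern exact covariances and rank-faithful models, as defined in Section 3.

1. A randomized adaptive algorithm recovers the precision matrix of any such model with maximum degree $d$ and $c$ connected components. It uses at most $p(c+6d\ln p+11d^2)$ covariances in expectation, and $p^{d+O(1)}$ arithmetic operations (Theorem 1).
2. On bounded-degree expanders, the same algorithm uses $O(p)$ covariances (Corollary 1).
3. For $d\ge3$ and $p\ge3(d-1)^{13}$, trees require $\Omega(dp\log p/\log d)$ covariances (Theorem 3). For fixed $d\geq 3$, the query complexity over all connected graphs is therefore $\Theta(p\log p)$.
4. Given bounds on the spectrum and a faithfulness margin, the algorithm also works with estimated covariances. Only two variables are ever observed together (Theorem 2).
5. Dropping faithfulness, the degree bound or adaptivity raises the query complexity to $\Omega(p^2)$ (Proposition 1).

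Section 2 reviews related work, and Section 3 states the problem. Section 4 presents the method. Section 5 treats estimated covariances, Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

The analysis in [1] concerns a single expansion step and gives no guarantee that the final subgraphs reveal the graph. Mazumder and Hastie [4] split the graphical lasso exactly into disjoint components, but their screening step reads the entire covariance matrix. Graph quilting [5] starts from a fixed family of overlapping observed blocks. Under additional conditions, it recovers the edges inside the blocks and a superset of the remaining edges.

The closest work is [3], which introduced the covariance query model used here. It gives algorithms with $p\,\mathrm{polylog}(p)$ queries for bounded-degree trees, tree-like graphs and graphs of bounded treewidth. For bounded treewidth it uses a rank-faithfulness condition of the same type as ours. We remove the treewidth restriction and obtain the optimal dependence on $p$. The algorithms of [3] also have near-linear running time, which ours does not.

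Several classical ideas enter our proofs. The relation between ranks of covariance submatrices and graph separation is due to Sullivant, Talaska and Draisma [6]. Disjoint paths to a fixed set define a matroid, called a gammoid [7]. Mason [8] and Ingleton and Piff [9] showed that the nullities of its flats carry information about the underlying graph. The extremal minimum cuts we use are related to the important separators of Marx [10].

What we add is an adaptive way to exploit this structure, in which a hub is queried only against the unresolved part of one region. We also prove that random hubs shrink these regions geometrically on every bounded-degree graph.

Reconstruction from shortest-path distances is a related problem [11]. Lower bounds of order $dp\log_d p$ for trees in that setting are due to King, Zhang and Zhou [12] and to Bastide and Groenland [13]. Theorem 3 transfers this bound to rank-faithful Gaussian models, and we include a short proof.

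## 3 Problem Setup

### 3.1 Preliminary: Gaussian Graphical Models and Disjoint Paths

Let $X\sim N(0,\Sigma)$ have coordinates indexed by $V=\{1,\dots,p\}$, with $\Sigma$ positive definite, and let $\Omega=\Sigma^{-1}$. The graph $G$ joins distinct $u,v$ when $\Omega_{uv}\ne0$. Its maximum degree is $d\ge1$.

For $Z\subseteq V$, let $\partial Z$ be the set of vertices outside $Z$ with a neighbor in $Z$. Put $N[Z]=Z\cup\partial Z$ and $N[v]=N[\{v\}]$. The function $|\partial Z|=|N[Z]|-|Z|$ is submodular.

Let $\mu(A,S)$ be the largest number of vertex-disjoint paths from $A$ to $S$, where paths with a single vertex are allowed. Menger's theorem gives

$$\mu(A,S)=\min_{Z\subseteq V\setminus S}\bigl|(A\cup N[Z])\setminus Z\bigr|. \tag{1}$$

Indeed, each set on the right meets every path from $A$ to $S$. Conversely, suppose that $C$ meets every such path, and let $Z$ be the set reachable from $A\setminus C$ in $G-C$. Then $Z$ avoids $S$, and $(A\cup N[Z])\setminus Z\subseteq C$.

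**Definition 1.** The model is *rank-faithful* if $\det\Sigma_{A,B}\neq0$ whenever $|A|=|B|=\mu(A,B)\le d+1$.

The following facts are known [6]. We include the argument for completeness.

**Lemma 1.** *Every model satisfies $\operatorname{rank}\Sigma_{A,S}\le\mu(A,S)$. A rank-faithful model satisfies equality whenever $\mu(A,S)\le d+1$. For each graph $G$, Lebesgue-almost every precision matrix with graph $G$ is rank-faithful.*

**Proof.** Let $Z\subseteq V\setminus S$. The rows of $\Omega$ indexed by $Z$ are linearly independent, are supported on $N[Z]$, and annihilate the columns $\Sigma_{V,S}$. Hence
$$\operatorname{rank}\Sigma_{A,S}\le|A\cup N[Z]|-|Z|,$$
and (1) gives the inequality. Equality follows by applying Definition 1 to the endpoints of a largest path system.

Now suppose $|A|=|B|=\mu(A,B)$. Take a positive definite $\Omega$ whose off-diagonal support consists exactly of the edges of such a path system. After its columns are reordered, $\Sigma_{A,B}$ is diagonal with nonzero diagonal entries. So $\det\Sigma_{A,B}$ is a rational function of the free entries of $\Omega$ that is not identically zero. Its zero set is null, and there are finitely many pairs $(A,B)$. □

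### 3.2 Problem Definition

**Problem Definition.** *An algorithm knows $V$. A query names a pair $(u,v)$, possibly with $u=v$, and returns $\Sigma_{uv}$. Queries may depend on earlier answers and on random choices. The goal is to recover $G$ with as few queries as possible.*

A query amounts to inspecting a sub-model on at most two variables. A family of $q$ sub-models of size $k$ supplies at most $qk^2$ answers, so our lower bounds also apply to larger sub-models. Answers and arithmetic are exact except in Section 5.

## 4 The Proposed Method

Section 4.1 associates a region with each vertex and shows how hub columns reveal these regions. Section 4.2 analyzes the effect of one random hub. Section 4.3 combines the two into an algorithm.

### 4.1 Regions Determined by Hubs

Fix a set $S$ of hubs. The map $A\mapsto\mu(A,S)$ is the rank function of a matroid on $V$ [7]. The *closure* of $A$ is
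$$\{w:\mu(A\cup\{w\},S)=\mu(A,S)\}.$$
An *$S$-flat* is a set equal to its closure. The *interior* of a set $F$ is
$$\operatorname{int}_S F=\{w\notin S:N[w]\subseteq F\}.$$

For $v\notin S$, define
$$r_v(S)=\min\{|\partial Z|:\ v\in Z\subseteq V\setminus S\}.$$
Taking $Z=\{v\}$ shows that $r_v(S)\le d$. The value cannot decrease when hubs are added.

Call a set attaining this minimum *optimal for $(v,S)$*. By submodularity, unions and intersections of optimal sets are optimal. Let $Z_v(S)$ be the largest optimal set, and call
$$F_v(S)=N[Z_v(S)]$$
the *region* of $v$. Regions of different vertices may overlap or contain one another.

A set of rows of a matrix is *closed* if no other row lies in its span.

**Lemma 2.**

*(a) Every $S$-flat $F$ satisfies $\mu(F,S)=|F|-|\operatorname{int}_S F|$.*

*(b) For $v\notin S$, the closure of $N[v]$ is $F_v(S)$. It has rank $r_v(S)$ and interior $Z_v(S)$.*

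*(c) Let the model be rank-faithful, let $F$ be an $S$-flat of rank at most $d$, and let $S'=S\cup\{h\}$. Then $F$ is an $S'$-flat, and the $S'$-flats contained in $F$ are exactly the closed sets of rows of $\Sigma_{F,S'}$. Moreover,*
$$\operatorname{rank}\Sigma_{F,S'}>\operatorname{rank}\Sigma_{F,S}\iff h\in\operatorname{int}_S F .$$

**Proof.** (a) Let $Z$ attain the minimum in (1) for $A=F$. Using the same $Z$ shows that adding a vertex of $N[Z]$ to $F$ does not raise the rank. Thus $N[Z]\subseteq F$ and $Z\subseteq\operatorname{int}_S F$, so
$$\mu(F,S)=|F|-|Z|\ge|F|-|\operatorname{int}_S F|.$$
Choosing $Z=\operatorname{int}_S F$ in (1) gives the reverse inequality.

(b) If $A\supseteq N[v]$, every minimizer in (1) contains $v$, since otherwise adding $v$ would lower the count by one. Hence $\mu(N[v],S)=r_v(S)$, and
$$\mu(N[v]\cup\{w\},S)=\min_{v\in Z\subseteq V\setminus S}\bigl(|\partial Z|+\mathbf 1[w\notin N[Z]]\bigr).$$
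This equals $r_v(S)$ exactly when $w\in N[Z]$ for some optimal $Z$, that is, when $w\in F_v(S)$. The interior of $F_v(S)$ contains $Z_v(S)$ and, by (a), has the same size.

(c) Let $r=\mu(F,S)$ and $w\notin F$. Then $\mu(F\cup\{w\},S)=r+1\le d+1$. By Lemma 1, row $w$ of $\Sigma_{V,S}$ lies outside the span of the rows in $F$. This remains true when column $h$ is added. Since $\mu(F,S')\le r+1\le d+1$, Lemma 1 gives
$$\mu(F\cup\{w\},S')\ge\operatorname{rank}\Sigma_{F,S'}+1=\mu(F,S')+1.$$
So $F$ is an $S'$-flat.

On subsets of $F$, the function $\mu(\cdot,S')$ is at most $d+1$, so it agrees with matrix rank. This identifies the flats inside $F$. The last assertion follows from (a), because $\operatorname{int}_{S'}F=(\operatorname{int}_S F)\setminus\{h\}$. □

Part (a) is what makes regions observable. The number of linear dependencies among the rows of a flat equals the number of non-hub vertices whose closed neighborhoods lie in it. We can count these vertices before knowing which they are.

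### 4.2 Analysis of One Hub Expansion

A new hub may raise $r_v$, but this happens at most $d$ times. The next lemma shows that the other hubs remove, on average, many vertices from $Z_v$.

**Lemma 3.** *Let $v\in K\subseteq V\setminus S$, and suppose that $r_w(S)=r\ge1$ for all $w\in K$. Put*
$$H=\{h\in K\setminus\{v\}:r_v(S\cup\{h\})=r\}.$$
*Then*
$$\sum_{h\in H}\bigl|K\setminus Z_v(S\cup\{h\})\bigr|\ \ge\ \frac{|H|^2}{4d}. \tag{2}$$

**Proof.** For $h\in H$, write $Z^h=Z_v(S\cup\{h\})$. This set is optimal for $(v,S)$ and does not contain $h$. Form an auxiliary graph on $H$ by joining distinct $h,w$ if $w\notin Z^h$ or $h\notin Z^w$. We first show that its independent sets have at most $2d-1$ elements.

Let $h_1,\dots,h_t$ be independent, with $t\ge2$. Define
$$Y=\bigcap_{j}Z^{h_j},\qquad D_i=\Bigl(\bigcap_{j\ne i}Z^{h_j}\Bigr)\setminus Z^{h_i}.$$
The sets $D_i$ are disjoint from one another and from $Y$, and $h_i\in D_i$. Both $Y$ and $Y\cup D_i$ are intersections of optimal sets, so each has exactly $r$ boundary vertices.

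At most $r$ of the sets $D_i$ meet $\partial Y$. Consider one that does not. Then $\partial Y\subseteq\partial(Y\cup D_i)$, and these two sets are equal because they have the same size. No edge joins $D_i$ to $Y$, so
$$\partial D_i\subseteq\partial(Y\cup D_i)=\partial Y.$$
On the other hand, $D_i$ contains $h_i$ and avoids $S$, so $|\partial D_i|\ge r_{h_i}(S)=r$. Therefore $\partial D_i=\partial Y$.

Fix $b\in\partial Y$, which exists because $r\ge1$. The vertex $b$ has a neighbor in $Y$ and a neighbor in every $D_i$ that misses $\partial Y$. There are thus at most $d-1$ such sets, and
$$t\le r+d-1\le2d-1.$$

By Turán's theorem, the auxiliary graph has at least $|H|^2/(4d)-|H|/2$ edges. Every edge contributes at least one to the left side of (2). Every $h\in H$ contributes one more, since $h\notin Z^h$. □

### 4.3 The Hub Expansion Algorithm

Call a vertex *solved* once its row of $\Omega$ is known. Each recursive call receives a hub set $S$ and a region $F$, together with the already computed table $\Sigma_{F,S}$.

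**Algorithm 1. Hub Expansion**

**Input:** query access to $\Sigma$. **Output:** $\Omega$.

Initially no vertex is solved. Call $\mathrm{Expand}(\varnothing,V)$, where $\mathrm{Expand}(S,F)$ does the following.

1. Set $T=\{\text{solved }w:N[w]\subseteq F\}$ and $U=F\setminus T$.
2. Draw $h$ uniformly from $U$, query $\Sigma_{U,h}$, and compute
$$\Sigma_{T,h}=-\Omega_{T,T}^{-1}\,\Omega_{T,U}\,\Sigma_{U,h}. \tag{3}$$
Repeat this step until $\operatorname{rank}\Sigma_{F,S\cup\{h\}}>\operatorname{rank}\Sigma_{F,S}$. Then set $S'=S\cup\{h\}$.
3. While some closed set $F'$ of rows of $\Sigma_{F,S'}$ satisfies
$$|F'|-\operatorname{rank}\Sigma_{F',S'}>\bigl|\{\text{solved }w:N[w]\subseteq F'\}\bigr|, \tag{4}$$
choose such an $F'$ of smallest rank and call $\mathrm{Expand}(S',F')$.
4. Let $A$ consist of the unsolved vertices of $F$ and the solved neighbors of $h$. Query $\Sigma_{A,A}$. Set $\Omega_{h,A}$ equal to row $h$ of $\Sigma_{A,A}^{-1}$, set the rest of that row of $\Omega$ to zero, and mark $h$ solved.

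**Algorithm explanation.** Step 3 finds a region with more dependencies than the solved vertices account for. Choosing the smallest rank ensures that inner regions are solved before those surrounding them. Formula (3) then supplies the covariances of the solved interior with a new hub at no query cost. This is why overlaps between regions do not multiply the number of queries. In Step 4, the solved neighbors of $h$ are known from the symmetry of $\Omega$. The algorithm needs neither $d$ nor the number of components as input.

**Theorem 1.** *Let the model be rank-faithful, with maximum degree $d$ and $c$ connected components. Algorithm 1 returns $\Omega$ with probability one. Its expected number of queries is at most*
$$p\,(c+6d\ln p+11d^2),$$
*and its expected number of arithmetic operations is $p^{d+O(1)}$.*

**Proof.** *Correctness.* For a call $(S,F)$, let $K$ be the set of unsolved vertices of $\operatorname{int}_S F$ at the start of the call. Say that the call is *valid* if:

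- all stored rows and the table $\Sigma_{F,S}$ are correct;
- no vertex of $S$ is solved;
- $K\ne\varnothing$, and $F=F_v(S)$ for every $v\in K$.

The initial call is valid because $Z_v(\varnothing)=V$. We prove by induction on $|K|$ that a valid call makes only valid calls and correctly solves exactly the vertices of $K$.

Let $r=\mu(F,S)\le d$. The interior of $F$ is the disjoint union of $T$ and $K$, so Lemma 2(a) gives
$$|U|=|K|+r. \tag{5}$$
The rows of $\Omega$ indexed by $T$ are supported on $F$, and $(\Omega\Sigma)_{T,h}=0$ for $h\in U$. This proves (3). By Lemma 2(c), Step 2 stops exactly when $h\in K$. In particular, the accepted hub is uniform on $K$.

By Lemma 2(a) and (c), condition (4) says that the $S'$-flat $F'$ has an unsolved interior vertex. Every such vertex belongs to $K\setminus\{h\}$. Suppose that $F'$ has smallest rank, and let $v$ be any unsolved vertex in its interior. By Lemma 2(b), $F_v(S')$ is a flat contained in $F'$, and it also satisfies (4). The two flats therefore have equal rank, and so are equal. Thus the recursive call is valid, and the induction hypothesis applies to it.

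Since $F$ itself is closed, the loop ends exactly when all of $K\setminus\{h\}$ is solved. At that point $F$ has at most $r+1$ unsolved vertices. Because $N[h]\subseteq F$, Step 4 has $N[h]\subseteq A$ and $|A|\le2d+1$. The identity $\Omega\Sigma=I$ gives $\Omega_{h,A}\Sigma_{A,A}=e_h^{\mathsf T}$, so Step 4 computes the correct row.

*Cost of the calls.* Each call solves one vertex in its own Step 4, so there are exactly $p$ calls. By (5), the expected number of queries in Step 2 is
$$\frac{|U|^2}{|K|}\le|K|+2d+d^2.$$
Step 4 uses at most $(2d+1)(d+1)$ queries. Let $L_v$ be the number of calls whose set $K$ contains $v$. The expected total is then at most
$$\sum_{v\in V}\mathbb E L_v+p(3d^2+5d+1). \tag{6}$$

*The number of calls containing $v$.* These calls form a chain, which ends when $v$ is accepted as a hub. Consider a call in the chain with hub set $S$, set $K$ and accepted hub $h\ne v$. The next call has rank $r_v(S\cup\{h\})$, and its set $K'$ satisfies
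$$K'\subseteq K\cap Z_v(S\cup\{h\}). \tag{7}$$

In a call of rank zero, the region is a union of components containing no hub. The call places a hub in one of them. At most $c$ calls in the chain therefore have rank zero.

For a call of rank $r\ge1$, define
$$\Phi=4d\ln|K|+d+1-r,$$
and set $\Phi=0$ once the chain has ended. During the chain, $1\le\Phi\le4d\ln p+d$, and $\Phi$ never increases.

Validity allows us to apply Lemma 3 to $K$. Let $H$ be as in that lemma, and put $x=|H|/|K|$. If $h\notin H$, then either $h=v$ or the rank increases, so $\Phi$ drops by at least one. If $h\in H$, then (7) shows that $\ln|K|$ drops by at least $|K\setminus Z_v(S\cup\{h\})|/|K|$. Conditionally on the past, the expected drop in $\Phi$ is thus at least
$$1-x+\frac{4d}{|K|^2}\sum_{h\in H}\bigl|K\setminus Z_v(S\cup\{h\})\bigr|\ \ge\ 1-x+x^2\ \ge\ \frac34 .$$
The chain has at most $p$ calls, so summing these drops gives
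$$\mathbb E L_v\le c+\tfrac43(4d\ln p+d).$$
Substitution in (6) proves the query bound.

*Running time.* The loop in Step 3 continues exactly when $F$ itself satisfies (4). In that case a qualifying flat of smallest rank is a region, and so has rank at most $d$. It is found by enumerating the closures of row sets in order of size, stopping at size at most $d$. There are $p-1$ such searches. All other work is polynomial in $p$ in expectation. □

Graphs with no small balanced separators can be cheaper to recover than trees.

**Corollary 1.** *Let the model be rank-faithful, and suppose that $|\partial Z|\ge\alpha|Z|$ whenever $|Z|\le p/2$, where $\alpha>0$. Then Algorithm 1 uses at most $p(2d/\alpha+11d^2)$ queries in expectation.*

**Proof.** Consider a call in the chain of $v$ with $|S|>d+d/\alpha$, and let $Z=Z_v(S)$. The set $V\setminus N[Z]$ has more than $d/\alpha$ vertices. Its boundary lies in $\partial Z$, and so has size at most $d$. By expansion, $V\setminus N[Z]$ must have more than $p/2$ vertices. Hence $|Z|<p/2$, and expansion gives $|K|\le|Z|\le d/\alpha$.

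Along the chain, $|S|$ increases by one per call and $|K|$ strictly decreases. Thus $L_v\le2d/\alpha+d+1$. Now apply (6). □

## 5 Dealing with Estimated Covariances

Algorithm 1 branches only on ranks and on the zero patterns of computed rows. Both can be determined from inexact answers when there is a margin.

Assume that $d$, $M\ge1$ and $\gamma\in(0,1]$ are known, and that:

- **A1:** The eigenvalues of $\Sigma$ lie in $[1/M,M]$.
- **A2:** $|\Omega_{uv}|\ge\gamma$ on every edge.
- **A3:** The smallest singular value of $\Sigma_{A,B}$ is at least $\gamma$ whenever $|A|=|B|=\mu(A,B)\le d+1$.

We make two changes to the algorithm. The rank of a table is taken to be the largest $j\le d+1$ for which some $j\times j$ submatrix has smallest singular value above $\gamma/2$, or zero if there is none. In Step 4, off-diagonal entries of magnitude below $\gamma/2$ are set to zero. These rank tests take time $p^{O(d)}$.

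**Theorem 2.** *Under A1–A3, suppose that every answer has error at most*
$$\varepsilon=\frac{\gamma}{120M^4d^3\sqrt p}.$$
*Then the modified algorithm recovers $G$, with the query bound of Theorem 1.*

*Consequently, suppose that each queried pair is observed jointly $O(M^2\varepsilon^{-2}\log(p/\delta))$ times, with a sufficiently large absolute constant. Then with probability at least $1-\delta$ the algorithm makes the same queries as the exact algorithm and recovers $G$.*

**Proof.** Run the exact and modified algorithms with the same random choices. We show inductively that they make the same decisions. Hats denote computed quantities, and $\|\cdot\|$ is the Euclidean or operator norm.

In Step 4, the error in $\Sigma_{A,A}$ has norm at most $3d\varepsilon\le1/(2M)$. The error in its inverse therefore has norm at most $6M^2d\varepsilon<\gamma/2$. By A2, thresholding gives the correct support. This bound uses only queried entries, so errors do not accumulate from one solved row to the next.

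The error matrix of the stored rows has at most $d+1$ nonzero entries in each row and column. Its norm is thus at most $12M^2d^2\varepsilon\le1/(2M)$. It follows that
$$\|\widehat\Omega_{T,T}^{-1}\|\le2M,\qquad\|\widehat\Omega_{T,U}\|\le2M.$$

Put $y=\Sigma_{F,h}$, so that $\|y\|\le M$ and $\Omega_{T,F}\,y=0$. The computation (3) gives
$$\widehat\Omega_{T,T}(\widehat y_T-y_T)=-\widehat\Omega_{T,U}(\widehat y_U-y_U)-(\widehat\Omega-\Omega)_{T,F}\,y.$$
Hence
$$\|\widehat y_T-y_T\|\le2M\bigl(2M\sqrt p\,\varepsilon+12M^3d^2\varepsilon\bigr)\le28M^4d^2\sqrt p\,\varepsilon<\frac{\gamma}{4d}.$$

Every table entry therefore has error below $\gamma/(4d)$. Every square submatrix of order at most $d+1$ then has error of norm below $\gamma/2$. By Lemma 1 and A3, the corresponding exact submatrix is either singular or has smallest singular value at least $\gamma$. All ranks used by the exact algorithm are at most $d+1$, so they are all computed correctly.

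For the last assertion, assign each pair its own sample in advance, and reveal it only when that pair is queried. Bernstein's inequality for products of Gaussian variables, with a union bound over at most $p^2$ pairs, shows that all errors are at most $\varepsilon$ with probability at least $1-\delta$. □

The margin $\gamma$ involves covariances between distant variables, and it can be exponentially small in their graph distance. Theorem 2 establishes stability and limits the number of pairs that must be recorded together. It does not give a small total sample size.

## 6 Lower Bounds

### 6.1 The Order $p\log p$ Is Necessary

**Theorem 3.** *Let $d\ge3$ and $p\ge3(d-1)^{13}$. Suppose that a randomized adaptive algorithm makes at most $q$ queries, and recovers $G$ with probability at least $1/2$ for every rank-faithful model on a tree of maximum degree at most $d$. Then*
$$q>\frac{(d-1)p}{120}\left\lfloor\log_{d-1}\frac p3\right\rfloor .$$
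*An algorithm that is always correct needs at least half this number in expectation on some such model.*

**Proof.** *Faithful tree models.* For a tree, let $\Sigma_{uv}=\rho^{\operatorname{dist}(u,v)}$ with $\rho=2/3$. This is a Gaussian model whose graph is the tree. To check rank-faithfulness, suppose that $A$ and $B$ have equal size and are joined by $|A|$ disjoint paths.

Deleting an edge of one of these paths leaves different numbers of vertices of $A$ and $B$ on each side. Every matching of $A$ to $B$ must therefore route a path through that edge. So the given matching has minimum total length. Any matching of the same length uses no other edges, and hence coincides with it.

Thus $\det\Sigma_{A,B}$ is an integer polynomial in $\rho$ whose lowest coefficient is $\pm1$. By the rational root theorem, it does not vanish at $2/3$. For these models, a covariance query is equivalent to a distance query.

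*The family of trees.* Put
$$b=d-1,\qquad \ell=\lfloor\log_b(p/3)\rfloor\ge13,\qquad n=b^\ell,\qquad g=\lfloor p/(3n)\rfloor .$$
Then $gn\ge p/6$. Take $g$ fixed complete $b$-ary trees of height $\ell$. Give each of them $n$ further *movable* vertices, attached to its $n$ leaves by an unknown bijection. Arrange the remaining vertices, of which there are at least $g$, in a fixed path. Attach the roots to distinct vertices of that path.

All degrees are at most $d$. The number of resulting trees is
$$(n!)^g\ge(b^\ell/e)^{gn}.$$
The position of a movable vertex is an address of $\ell$ digits from $\{1,\dots,b\}$. There are $m=gn\ell$ unknown digits in total.

*Counting runs.* Fix the algorithm's random choices. The only distances that depend on the bijections are those between a movable vertex and another vertex of the same copy. Such a distance is determined by the length of the common prefix of the two addresses.

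Answer each such query by comparing digits from left to right, stopping at the first disagreement or when an address ends. Skip comparisons whose positive outcome follows by transitivity from earlier positive outcomes.

Each query produces at most one negative outcome. Each positive outcome merges two equivalence classes among the $m$ unknown digits and the $b$ constants. At least $b$ classes always remain, so there are at most $m$ positive outcomes. The possible runs are therefore encoded by a prefix-free set of binary strings, each with at most $m$ positive and $q$ negative symbols.

Give a positive symbol weight $1/(1+b/4)$, and give a negative symbol the complementary weight. The product weights of a prefix-free set sum to at most one. So the number of runs is at most
$$(1+b/4)^m(1+4/b)^q\le(3b/4)^m e^{4q/b}.$$
If $q\le bm/20$, this is at most $(0.92\,b)^m$. Each run outputs one tree, so the success probability on a uniformly random member of the family is at most
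$$(0.92^{\ell}e)^{gn}<\tfrac12.$$
Averaging over the random choices shows that $q>bm/20\ge bp\ell/120$. The statement about expectations follows by truncating the algorithm and applying Markov's inequality. □

For connected graphs and fixed $d\ge3$, Theorems 1 and 3 match up to a constant factor. For $3\le d=O(\log p)$ and large $p$, they match up to a factor $O(\log d)$.

### 6.2 The Hypotheses Cannot Simply Be Dropped

**Proposition 1.** *Each of the following tasks requires $\Omega(p^2)$ queries for success probability $2/3$:*

*(a) recovering every connected model of maximum degree at most six, without a faithfulness assumption;*

*(b) recovering every connected rank-faithful model with at most $p$ edges, without a degree bound;*

*(c) recovering every connected rank-faithful model of maximum degree at most three, with nonadaptive queries.*

**Proof.** Let $\Sigma$ be a tree model, and let $i,j$ be distinct and nonadjacent. Obtain $\Sigma'$ by adding a small $\eta\neq0$ to entries $(i,j)$ and $(j,i)$. By the Woodbury identity, $\Omega'-\Omega$ is supported on $(N[i]\cup N[j])^2$, and
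$$\Omega'_{ij}=-\eta\,\Omega_{ii}\Omega_{jj}+O(\eta^2).$$
For small $\eta$, the new graph retains the tree and acquires the edge $ij$. An algorithm that succeeds on both models must, on input $\Sigma$, query $(i,j)$ with probability at least $1/3$.

For (a), take a path. Every pair at distance at least three gives a new graph of maximum degree at most six, and there are $\binom{p-2}{2}$ such pairs.

If $i,j$ are leaves with a common neighbor, the new graph is exactly the tree plus the edge $ij$. This graph is chordal, so the covariances on its diagonal and edges are smooth coordinates for its models. By Lemma 1 and Fubini's theorem, both models are rank-faithful for almost all choices of the tree parameters and of small $\eta$.

For (b), take a star and choose its parameters to work for all $\binom{p-1}{2}$ pairs of leaves. For (c), take a tree of maximum degree three with two leaves sharing a neighbor. By relabeling, these leaves can be any prescribed pair. A nonadaptive algorithm must therefore query every pair with probability at least $1/3$. □

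## 7 Conclusion and Future Work

For fixed maximum degree $d\ge3$, connected rank-faithful Gaussian graphical models have exact covariance query complexity $\Theta(p\log p)$. Overlapping sub-models can thus determine the entire graph regardless of its treewidth. Trees already attain the worst-case order, while expanders need only linearly many queries.

Three questions remain. The first is whether near-linear query complexity is compatible with a running time whose exponent does not depend on $d$. The second is whether rank-faithfulness can be dropped for models with nonnegative partial correlations. The third is the optimal trade-off between the number of observed pairs and the accuracy of each observation on general bounded-degree graphs.
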